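# A short proof of the convergence of the affine scaling trajectories and their dual estimates

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Adler and Monteiro on the continuous trajectories of the weighted primal affine scaling algorithm. The setting is a linear program in standard form with full row rank, a positive feasible point and an optimal solution. The theorem states that each trajectory converges to a specified optimal solution, and that its dual trajectories and dual estimates converge to the weighted center of the dual optimal face. We write down a straight line that nearly satisfies the equations of the trajectory, and compare the two by using primal–dual orthogonality twice. Replacing the line by a parabola gives the limits of the derivatives. The proof uses neither accumulation points nor the implicit function theorem. It yields rates of convergence and does not require nondegeneracy or a bounded primal optimal face.

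*Key words:* Linear programming, affine scaling, continuous trajectories, dual estimates, analytic center, degeneracy.

## 1. Introduction

The primal affine scaling (PAS) algorithm is due to Dikin [5]. Its continuous trajectories were studied by Bayer and Lagarias [4], and their behavior near a nondegenerate optimal vertex by Megiddo and Shub [12]. Adler and Monteiro [1] treated degenerate problems. They proved that every weighted PAS trajectory converges, identified its limit, and showed that the dual trajectories and the dual estimates tend to the weighted center of the dual optimal face. They also found the limits of the first derivatives. Related convergence results were obtained by Witzgall, Boggs and Domich [15] and, for the dual affine scaling trajectories, by Liao [10].

The proof in [1] proceeds in stages: objective values, vanishing variables, remaining variables, dual estimates and derivatives. Most stages identify accumulation points through an auxiliary family of optimization problems. For central paths, convergence is also proved in Megiddo [11] and in the textbook of Roos, Terlaky and Vial [13]. Convergence of the path does not settle the dual estimates, however, since these involve its derivative. Güler [8] showed that all derivatives of a weighted central path converge. The shortest route to the derivatives that we know of is analyticity at the endpoint; see Halická [9] and Stoer and Wechs [14]. There one rescales the vanishing variables, rearranges the equations so that the limiting Jacobian is nonsingular, and applies the implicit function theorem.

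Our proof starts from the expected limits. Their Lagrange multipliers define a straight line along which the linear equations of the trajectory hold exactly and the nonlinear ones hold to first order. One orthogonality relation shows that the trajectory is close to this line, and a second compares their velocities. These two short computations, Lemmas 3.2 and 4.1, are the whole asymptotic analysis. Beyond calculus and the elementary theory of differential equations, we quote only the strict complementarity theorem, which [1] also uses.

The ingredients have precedents. The equations of the trajectories and the problems that describe the limits come from [1]. We derive the equations by integrating the flow, as in [4] and in Alvarez, Bolte and Brahic [3]. Lemma 3.2 is a form of the familiar principle that a nearly centered point is relatively close to the central path (see Gonzaga [7]). Lemma 4.1 uses the standard orthogonality estimate for primal–dual directions. Wright and Orban [16] locate the barrier minimizers of a nonlinear program near a first-order estimate, under second-order sufficient conditions. Approximate versions of our multipliers serve as certificates of centrality in Allamigeon et al. [2, Theorem 1.4]. Our contribution is to combine these ideas into a short proof of the limit theorems of [1].

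Section 2 derives the equations of the trajectories. Sections 3 and 4 prove the main theorem, first for the trajectories and then for the dual estimates. Section 5 treats the derivatives. Sections 6 and 7 transfer the results to the dual and primal–dual variants, and Section 8 contains some remarks.

## 2. The equations of the weighted PAS trajectories

This section fixes the notation and integrates the differential equation of the trajectories. Consider the pair of problems

$$\text{(P)}\quad \min\{c^{\mathrm T}x;\ Ax=b,\ x\ge0\},\qquad \text{(D)}\quad \max\{b^{\mathrm T}y;\ A^{\mathrm T}y+z=c,\ z\ge0\},$$

where $A$ is $m\times n$. Put

$$S_{\mathrm A}=\{x;\ Ax=b\},\qquad T_{\mathrm A}=\{(y,z);\ A^{\mathrm T}y+z=c\},$$

and let $S_{\mathrm I}$ and $T_{\mathrm I}$ be their subsets with $x>0$ and $z>0$, respectively. Let $L$ be the null space of $A$, so that $L^\perp$ is the range of $A^{\mathrm T}$. Products, quotients and powers of vectors are componentwise, and $e=(1,\dots,1)^{\mathrm T}$. We have

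$$c^{\mathrm T}x-b^{\mathrm T}y=x^{\mathrm T}z\qquad\text{for } x\in S_{\mathrm A},\ (y,z)\in T_{\mathrm A}.\tag{2.1}$$

The following assumption is in force through Section 5.

**Assumption 2.1.** (a) $S_{\mathrm I}\ne\emptyset$. (b) Problem (P) has an optimal solution, with value $r^*$. (c) $A$ has rank $m$.

In [1] the set of optimal solutions of (P) is also required to be bounded. By (c), $y=(AA^{\mathrm T})^{-1}A(c-z)$ on $T_{\mathrm A}$, so every estimate for $z$ below carries over to $y$.

**Proposition 2.1** (Goldman and Tucker [6]). *Problems* (P) *and* (D) *have optimal solutions $\bar x$ and $(\bar y,\bar z)$ with $\bar x\bar z=0$ and $\bar x+\bar z>0$.*

The sets $B=\{j;\ \bar x_j>0\}$ and $N=\{j;\ \bar z_j>0\}$ partition $\{1,\dots,n\}$; either may be empty. By (2.1), a feasible $x$ is optimal exactly when $x_N=0$, and a feasible $(y,z)$ is optimal exactly when $z_B=0$.

Fix a weight vector $w>0$. For $x\in S_{\mathrm I}$ and $D=\operatorname{diag}(x/w^{1/2})$, the *dual estimates* at $x$ are

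$$y^{\mathrm E}=(AD^2A^{\mathrm T})^{-1}AD^2c,\qquad z^{\mathrm E}=c-A^{\mathrm T}y^{\mathrm E}.$$

Thus $z^{\mathrm E}$ is the unique vector with

$$z^{\mathrm E}\in c+L^\perp,\qquad x^2z^{\mathrm E}/w\in L.\tag{2.2}$$

The *$w$-PAS trajectory* from $x^0\in S_{\mathrm I}$ is the solution in $S_{\mathrm I}$ of $dx/dt=-x^2z^{\mathrm E}/w$ that equals $x^0$ at $t=0$. As in [1], we fix $\mu_0>0$ and write $t=1/\mu-1/\mu_0$. With a prime denoting $d/d\mu$, the equation becomes

$$x'=\frac{x^2z^{\mathrm E}}{\mu^2w},\qquad x(\mu_0)=x^0.\tag{2.3}$$

Fix also any $(y^0,z^0)\in T_{\mathrm A}$, and put $p=z^0/\mu_0-w/x^0$.

**Theorem 2.1.** *The solution of* (2.3) *exists on $(0,\mu_0]$. There is a smooth curve $(y(\mu),z(\mu))$ on this interval such that $(x(\mu),y(\mu),z(\mu))$ is the unique solution of*

$$x\in S_{\mathrm I},\qquad (y,z)\in T_{\mathrm A},\qquad x(z-\mu p)=\mu w.\tag{2.4}$$

*The dual estimates at $x(\mu)$ satisfy*

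$$(y^{\mathrm E},z^{\mathrm E})=(y,z)-\mu(y',z').\tag{2.5}$$

**Proof.** Let $(\mu_1,\mu_0]$, with $\mu_1\ge0$, be the maximal interval on which the solution exists. Define $(y,z)$ there by integrating

$$\big((y,z)/\mu\big)'=-(y^{\mathrm E},z^{\mathrm E})/\mu^2,\qquad (y,z)(\mu_0)=(y^0,z^0).$$

This equation is (2.5). The functions $(A^{\mathrm T}y+z-c)/\mu$ and $z/\mu-w/x$ have derivative zero, so they keep their initial values $0$ and $p$. This gives (2.4).

It follows that $w/x-w/x^0=z/\mu-z^0/\mu_0\in tc+L^\perp$. Taking the inner product with $x^0-x\in L$ gives

$$\sum_j w_j\frac{(x_j-x_j^0)^2}{x_jx_j^0}=t\,c^{\mathrm T}(x^0-x)\le t\,(c^{\mathrm T}x^0-r^*).$$

If $\mu_1>0$, then $t$ is bounded, so $x$ stays in a compact subset of $S_{\mathrm I}$ and can be continued beyond $\mu_1$. Hence $\mu_1=0$.

Finally, a second solution $(\tilde x,\tilde y,\tilde z)$ of (2.4) satisfies

$$0=(x-\tilde x)^{\mathrm T}(\tilde z-z)=\mu\sum_j w_j\frac{(x_j-\tilde x_j)^2}{x_j\tilde x_j},$$

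so it coincides with the first. □

We call $(y(\mu),z(\mu))$ a *dual trajectory*. System (2.4) is system (2.8) of [1]. If it has a solution for a given $p\in\mathbb R^n$ and some parameter value $\mu_0$, that solution can serve as our initial condition. Hence all the paths of [1] are covered.

From now on we write $s=z-\mu p$, so that

$$xs=\mu w,\qquad s>0,\qquad z^{\mathrm E}=s-\mu s'.\tag{2.6}$$

The symbol $\mathrm O(\cdot)$ refers to $\mu\downarrow0$. Its constants may depend on the data, the weights and the initial conditions.

## 3. Convergence of the $w$-PAS trajectories

In this section we construct the straight line and compare the trajectory with it. The expected limits are the solutions of

$$\text{(Q)}\qquad \max\Big\{\sum_{j\in B}w_j\big(\ln x_j-x_j/x_j^0\big);\ x\in S_{\mathrm A},\ x_N=0,\ x_B>0\Big\},$$

$$\text{(E)}\qquad \max\Big\{\sum_{j\in N}w_j\ln z_j;\ (y,z)\in T_{\mathrm A},\ z_B=0,\ z_N>0\Big\}.$$

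Their feasible points are optimal for (P) and (D), respectively. The solution of (E) is the *$w$-center* of the dual optimal face, and does not depend on the initial conditions. By (2.1), $(z^0)^{\mathrm T}x$ is constant on the feasible set of (Q). We may therefore replace the objective of (Q) by the one used in [1],

$$p_B^{\mathrm T}x_B+\sum_{j\in B}w_j\ln x_j.\tag{3.1}$$

We use the Lagrange multiplier rule in the following form. Let $v$ range over a translate of a subspace $M$, with its components outside an index set $J$ held fixed. At a local extremum of a differentiable function of $v_J$, the gradient equals $h_J$ for some $h\in M^\perp$. This is the identity $(M\cap\mathbb R^J)^\perp=M^\perp+(\mathbb R^J)^\perp$, where $\mathbb R^J$ is the space of vectors supported on $J$.

**Lemma 3.1.** *Problems* (Q) *and* (E) *have unique solutions $x^*$ and $(y^*,z^*)$. There are vectors $d$ and $g$ with*

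$$d\in L,\quad d_N=w_N/z_N^*,\qquad\quad g+p\in L^\perp,\quad g_B=w_B/x_B^*.\tag{3.2}$$

**Proof.** Both problems are feasible by Proposition 2.1. Each term in the objective of (Q) is strictly concave and tends to $-\infty$ at both ends of $(0,\infty)$, so there is a unique maximizer. The same holds for (E) after subtracting $(x^0)^{\mathrm T}z$, which is constant on its feasible set by (2.1). The multiplier rule for (3.1), with $(M,J)=(L,B)$, gives $g+p$. The rule for (E), with $(M,J)=(L^\perp,N)$, gives $d$. □

Let $k\ge1$ be an integer. A *model of order $k$* is a pair of vector polynomials $\hat x(\mu),\hat s(\mu)$, positive for small $\mu>0$, such that

$$\hat x\in S_{\mathrm A},\qquad \hat s+\mu p\in c+L^\perp,\qquad \hat x\hat s=\mu w+\mathrm O(\mu^{k+1}).$$

For every model,

$$x-\hat x\in L,\qquad s-\hat s\in L^\perp.\tag{3.3}$$

The main theorem needs only the line

$$\hat x=x^*+\mu d,\qquad \hat s=z^*+\mu g.\tag{3.4}$$

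By (3.2), it satisfies the two linear conditions and is positive for small $\mu>0$. Since $x^*z^*=0$ and $z^*d+x^*g=w$, we have $\hat x\hat s=\mu w+\mu^2dg$. So (3.4) is a model of order 1.

**Lemma 3.2.** *For a model of order $k$, both $\hat x/x$ and $\hat s/s$ equal $e+\mathrm O(\mu^k)$. In particular, $x-\hat x$ and $s-\hat s$ are $\mathrm O(\mu^k)$.*

**Proof.** Put $\hat w=\hat x\hat s/\mu=w+\mathrm O(\mu^k)$, and let $\alpha=(x\hat s/\mu)^{1/2}$ and $\beta=(\hat xs/\mu)^{1/2}$. Then $\alpha\beta=(w\hat w)^{1/2}$. By (3.3) we have $(x-\hat x)^{\mathrm T}(s-\hat s)=0$, which reads

$$\|\alpha\|^2+\|\beta\|^2=e^{\mathrm T}(w+\hat w).$$

Subtracting $2\alpha^{\mathrm T}\beta$ from both sides and taking square roots gives

$$\|\alpha-\beta\|=\|w^{1/2}-\hat w^{1/2}\|=\mathrm O(\mu^k).$$

The geometric mean of $\alpha_j$ and $\beta_j$ lies between them and equals $w_j^{1/2}+\mathrm O(\mu^k)$. Hence $\alpha$ and $\beta$ both equal $w^{1/2}+\mathrm O(\mu^k)$. Since $\hat x/x=\beta^2/w$ and $\hat s/s=\alpha^2/w$, the first claim follows. The second follows because $\hat x$ and $\hat s$ are bounded near $\mu=0$. □

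**Theorem 3.1.** $x(\mu)=x^*+\mathrm O(\mu)$ *and* $(y(\mu),z(\mu))=(y^*,z^*)+\mathrm O(\mu)$.

**Proof.** Apply Lemma 3.2 to the line (3.4), and recall that $z=s+\mu p$. □

This contains Theorems 3.1–3.3 of [1].

## 4. Convergence of the dual estimates

By (2.6), the dual estimates depend on the velocity of the trajectory. A second use of (3.3) compares this velocity with that of a model.

**Lemma 4.1.** *For a model of order $k$, both $(x'-\hat x')/x$ and $(s'-\hat s')/s$ are $\mathrm O(\mu^{k-1})$.*

**Proof.** Differentiating $xs=\mu w$ and the polynomial $\hat x\hat s$ gives

$$sx'+xs'=w,\qquad \hat s\hat x'+\hat x\hat s'=w+\mathrm O(\mu^k).$$

By Lemma 3.2, the second equation implies $s\hat x'+x\hat s'=w+\mathrm O(\mu^k)$. Subtract this from the first and divide by $xs=\mu w$:

$$\frac{x'-\hat x'}{x}+\frac{s'-\hat s'}{s}=\mathrm O(\mu^{k-1}).$$

The two terms on the left are orthogonal for the inner product $\langle u,v\rangle=\sum_jw_ju_jv_j$. Indeed, their inner product is $(x'-\hat x')^{\mathrm T}(s'-\hat s')/\mu$, and differentiating (3.3) gives $x'-\hat x'\in L$ and $s'-\hat s'\in L^\perp$. By Pythagoras' theorem, neither term is longer than their sum. □

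**Theorem 4.1.** *Along the trajectory, $(y^{\mathrm E},z^{\mathrm E})=(y^*,z^*)+\mathrm O(\mu)$ and $z_B^{\mathrm E}=\mathrm O(\mu^2)$.*

**Proof.** The line (3.4) satisfies $z^*=\hat s-\mu\hat s'$. By (2.6) and Lemmas 3.2 and 4.1,

$$\frac{z^{\mathrm E}-z^*}{s}=\frac{s-\hat s}{s}-\mu\,\frac{s'-\hat s'}{s}=\mathrm O(\mu).$$

Multiply by $s=z^*+\mathrm O(\mu)$ and recall that $z_B^*=0$. □

This contains Theorem 4.1 and Corollary 4.1 of [1], and completes the proof of the main theorem. Adler and Monteiro point out that a bound on $z'$ would give the convergence of the dual estimates, and report that they found no direct proof of such a bound. Lemma 4.1 with $k=1$ provides one.

The comparison of objective values in [1, Theorem 5.5] also follows.

**Corollary 4.1.** $c^{\mathrm T}x-r^*=\mu\sum_{j\in N}w_j+\mathrm O(\mu^2)$ *and* $r^*-b^{\mathrm T}y^{\mathrm E}=\mathrm O(\mu^2)$.

**Proof.** By (2.1), the left sides equal $(z_N^*)^{\mathrm T}x_N$ and $(x_B^*)^{\mathrm T}z_B^{\mathrm E}$. Lemma 3.2 gives $x_N=\mu w_N/z_N^*+\mathrm O(\mu^2)$, and Theorem 4.1 bounds $z_B^{\mathrm E}$. □

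## 5. Convergence of the derivatives

Conditions (3.2) need not determine $d_B$ and $g_N$. We now choose them so that the line extends to a model of order 2. Let $d^*$ and $g^*$ solve

$$\min\Big\{\tfrac12\sum_{j\in B}w_j(d_j/x_j^*)^2;\ d\in L,\ d_N=w_N/z_N^*\Big\},\tag{5.1}$$

$$\min\Big\{\tfrac12\sum_{j\in N}w_j(g_j/z_j^*)^2;\ g+p\in L^\perp,\ g_B=w_B/x_B^*\Big\}.\tag{5.2}$$

These least-norm problems are feasible by Lemma 3.1, so each has a unique solution. They are problems (5.1) and (5.5) of [1], the latter written there in terms of $g+p$.

**Theorem 5.1.** *We have*

$$x'=d^*+\mathrm O(\mu),\qquad z'=g^*+p+\mathrm O(\mu),\qquad y'=-(AA^{\mathrm T})^{-1}A(g^*+p)+\mathrm O(\mu).$$

*Moreover, $(y^{\mathrm E},z^{\mathrm E})=(y^*,z^*)+\mathrm O(\mu^2)$.*

**Proof.** The multiplier rule for (5.1) and (5.2) gives $\tilde g\in L^\perp$ and $\tilde d\in L$ with

$$\tilde g_B=-w_Bd_B^*/(x_B^*)^2,\qquad \tilde d_N=-w_Ng_N^*/(z_N^*)^2.$$

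Consider

$$\hat x=x^*+\mu d^*+\mu^2\tilde d,\qquad \hat s=z^*+\mu g^*+\mu^2\tilde g.$$

As for (3.4), the linear conditions and positivity hold, and $\hat x\hat s=\mu w+\mathrm O(\mu^2)$. The coefficient of $\mu^2$ is $x^*\tilde g+d^*g^*+z^*\tilde d$. It vanishes on $B$ because $g_B^*=w_B/x_B^*$, and on $N$ because $d_N^*=w_N/z_N^*$. So this is a model of order 2.

Since $x$ and $s$ are bounded, Lemma 4.1 gives $x'=d^*+\mathrm O(\mu)$ and $s'=g^*+\mathrm O(\mu)$. This proves the first assertion. Lemma 3.2 gives $s=z^*+\mu g^*+\mathrm O(\mu^2)$, and therefore $z^{\mathrm E}=s-\mu s'=z^*+\mathrm O(\mu^2)$. □

This contains Theorems 5.1–5.4 of [1].

## 6. Application to the dual affine scaling trajectories

Suppose now that $A$ has rank $m$, that $T_{\mathrm I}\neq\emptyset$, and that (D) has an optimal solution. Choose $a\in S_{\mathrm A}$. By (2.1), problem (D) is equivalent to

$$\min\{a^{\mathrm T}z;\ z\in c+L^\perp,\ z\ge0\}.\tag{6.1}$$

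Once $c+L^\perp$ is described by independent equations, this is a standard form problem satisfying Assumption 2.1. The affine space of its dual slacks is $a+L=S_{\mathrm A}$.

The weighted dual affine scaling direction $\Delta z$ and the primal estimate $x^{\mathrm E}$ are

$$\Delta z=A^{\mathrm T}\big(A\operatorname{diag}(w/z^2)A^{\mathrm T}\big)^{-1}b,\qquad x^{\mathrm E}=w\,\Delta z/z^2.$$

They satisfy $x^{\mathrm E}\in a+L$ and $z^2x^{\mathrm E}/w=\Delta z\in L^\perp$, which is (2.2) for problem (6.1). The trajectories of $z'=\Delta z/\mu^2$ are therefore the $w$-PAS trajectories of (6.1), and Sections 2–5 apply.

In particular, the trajectory from $(y^0,z^0)\in T_{\mathrm I}$ converges to the maximizer of $\sum_{j\in N}w_j(\ln z_j-z_j/z_j^0)$ on the dual optimal face. Its primal estimates converge to the $w$-center of the primal optimal face, that is, the maximizer of $\sum_{j\in B}w_j\ln x_j$ there.

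## 7. Application to the primal–dual affine scaling trajectories

Suppose that $A$ has rank $m$ and that $(x^0,y^0,z^0)\in S_{\mathrm I}\times T_{\mathrm I}$, so that Assumption 2.1 holds. The primal–dual affine scaling trajectory is the unique solution of

$$zx'+xz'=xz/\mu,\qquad Ax'=0,\qquad A^{\mathrm T}y'+z'=0$$

that passes through this point at $\mu=\mu_0$.

Take $w=x^0z^0/\mu_0$. Then $p=0$, and differentiating (2.4) shows that the curve of Theorem 2.1 is this trajectory. By (3.1) and Theorem 3.1, it converges to the $w$-centers of the two optimal faces. Theorem 5.1 with $p=0$ gives the limits of its derivatives. These are the conclusions of [1, Theorems 7.2 and 7.3].

## 8. Remarks

Degeneracy causes no extra work because the rank of $A_B$ never enters the argument. The multipliers in Lemma 3.1 need only exist, and any choice proves Theorems 3.1 and 4.1. Lemmas 3.2 and 4.1 do not mention the partition $(B,N)$, since their bounds are relative and treat large and small variables alike. For the same reason, no separate step is needed to keep $x_B$ and $s_N$ away from zero.

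The rate $\mathrm O(\mu)$ for $x$ and the rate $\mathrm O(\mu^2)$ for the dual estimates cannot be improved in general. For $\min\{x_1;\ x_1+x_2=1,\ x\ge0\}$ with $w=e$, Corollary 4.1 gives $x_1=\mu+\mathrm O(\mu^2)$. Hence $z_2^{\mathrm E}=-x_1^2/(x_1^2+x_2^2)=-\mu^2+\mathrm O(\mu^3)$, while $x_1^*=z_2^*=0$.

For central paths, our rates also follow from analyticity at $\mu=0$ [9]. Analyticity is a stronger property than those asserted in [1], and we have neither used nor proved it.
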